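\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Likelihood ratio ordering of the second-largest and other order statistics from independent heterogeneous distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}{\bf Abstract}\end{center}
The second-largest of $n$ lifetimes is the lifetime of a $2$-out-of-$n$ system. Das and Kayal compared two such systems with exponentiated location-scale components in the usual stochastic and reversed hazard rate orders, when the scale vectors are related by weak supermajorization. We study the stronger likelihood ratio order, for every order statistic and every sample size. The lifetimes are independent, share their location and shape parameters, and have a smooth positive baseline density on $(0,\infty)$. We first find a necessary and sufficient condition on the baseline for all order statistics to increase, in the likelihood ratio order, with each scale parameter. Under this condition and a bound on the third derivative of a log-density, we prove that weak supermajorization of suitable powers of the scale parameters orders all order statistics. The power does not depend on the sample size, and it equals one for an explicit class of heavy-tailed baselines. For the exponentiated log-logistic model the answer is exact: weak supermajorization of the scale parameters orders all order statistics if and only if the exponent is one and the tail index is at most $1/2$.
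\\\\
\noindent{\bf Keywords:} Order statistics; $k$-out-of-$n$ systems; likelihood ratio order; weak supermajorization; elementary symmetric polynomials; log-logistic distribution.
\\\\
{\bf Mathematics Subject Classification:} 60E15; 90B25.

\section{Introduction}
Stochastic orders allow two lifetimes to be ranked when their distributions are too complicated to compare directly. The usual stochastic order compares survival probabilities. The hazard rate and reversed hazard rate orders keep this ranking after conditioning on survival or on failure. The likelihood ratio order keeps it after conditioning on any interval, and so implies the other three.

Let $X_{1:n}\le\cdots\le X_{n:n}$ be the order statistics of the component lifetimes $X_1,\ldots,X_n$. A system that needs $k$ working components fails at time $X_{n-k+1:n}$. In particular, $X_{n-1:n}$ is the lifetime of a $2$-out-of-$n$ system. A long-standing question is how heterogeneity of the components affects these variables.

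Pledger and Proschan (1971) showed that majorization of the parameters gives the usual stochastic order for every order statistic, provided that the survival function is monotone and log-convex in the parameter. For exponential components, Boland et al.\ (1994) showed that the hazard rate order can fail, and Dykstra et al.\ (1997) proved the reversed hazard rate order for the maximum. Ding and Li (2012) obtained the latter order for all order statistics under rational proportional hazard rates. Yu (2016) settled the hazard rate comparison of a heterogeneous exponential sample with a homogeneous one. The recent results of Arab et al.\ (2026) and Torrado (2026) allow dependent components and concern the usual stochastic order.

Less is known about the likelihood ratio order. Zhao et al.\ (2009) compared the second-smallest order statistics of a heterogeneous and a homogeneous exponential sample. Ding et al.\ (2014), Kochar and Torrado (2015) and Kundu et al.\ (2020) treated sample extremes. Lillo et al.\ (2001) covered all order statistics, but assumed that every variable of one sample is smaller than every variable of the other. We know of no earlier likelihood ratio comparison under majorization that covers every order statistic of two heterogeneous samples of arbitrary size.

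We use the exponentiated location-scale model with common location $\lambda$ and common shape $\alpha>0$. Write $\bm X\sim\mathbb{ELS}(\lambda,\bm\theta,\alpha;F_b)$ if $X_1,\ldots,X_n$ are independent and
\begin{equation}
P(X_i\le x)=\left[F_b\left(\frac{x-\lambda}{\theta_i}\right)\right]^{\alpha},\qquad x>\lambda,\quad\theta_i>0 .
\end{equation}
Let $\bm Y\sim\mathbb{ELS}(\lambda,\bm\delta,\alpha;F_b)$, and let $\tilde r_b$ be the reversed hazard rate of $F_b$. Das and Kayal (2021, Theorem 3.1) proved that $\bm\theta\succeq^w\bm\delta$ implies $X_{n-1:n}\le_{st}Y_{n-1:n}$ when $w^2\tilde r_b(w)$ is increasing. Their Theorems 3.4 and 3.6 give the reversed hazard rate order for $\alpha=1$ under further conditions. Our aim is the stronger implication
\begin{equation}\label{goal}
\bm\theta\succeq^w\bm\delta\ \Longrightarrow\ X_{k:n}\le_{lr}Y_{k:n}\quad\text{for all }1\le k\le n .
\end{equation}

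The hypothesis of Das and Kayal does not suffice for (\ref{goal}), so the baseline has to be restricted. Theorem \ref{t1} gives a condition (A1) that is necessary for (\ref{goal}), and that is necessary and sufficient when the scale vectors are ordered componentwise. Theorem \ref{t2} proves (\ref{goal}) under (A1), a derivative bound (A2), and the inequality $2L+4\gamma\le1$ between the constants in these two conditions. Without that inequality, the same conclusion holds when suitable powers of the scale parameters are weakly supermajorized. The constant $2L+4\gamma$ is not optimal in general. For $F_b(w)=w^c/(1+w^c)$, Theorem \ref{t3} gives the exact answer: (\ref{goal}) holds for all $n$ if and only if $\alpha=1$ and $c\le1/2$. The main tool is a formula that writes a mixed derivative of the log-density of an order statistic as a sum of nonnegative terms.

Section 2 collects definitions and some polynomial identities. Section 3 contains the comparison results, first for general baselines and then for the log-logistic baseline. Section 4 concludes.

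In what follows, $F_b$ is a distribution on $(0,\infty)$ whose density is positive and three times continuously differentiable there. Monotonicity is meant in the non-strict sense, and powers of vectors are taken componentwise.

\section{Background}
\subsection{Stochastic orderings}
\begin{definition}
Let $X$ and $Y$ have continuous positive densities $f_X$ and $f_Y$ on a common open interval. Then $X\le_{lr}Y$ if $f_Y/f_X$ is increasing.
\end{definition}
An equivalent condition is
\begin{equation}\label{int}
P(X\in I)P(Y\in J)\ge P(X\in J)P(Y\in I)
\end{equation}
whenever the interval $I$ lies to the left of the interval $J$. Hence the order is preserved by strictly increasing smooth changes of variable and by weak limits. It implies the hazard rate, reversed hazard rate and usual stochastic orders; see Shaked and Shanthikumar (2007, Section 1.C).

\subsection{Majorization and related orders}
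\begin{definition}
For $\bm x,\bm y\in(0,\infty)^n$, write $\bm x\succeq^w\bm y$ if $\sum_{i\le m}x_{i:n}\le\sum_{i\le m}y_{i:n}$ for $m=1,\ldots,n$. Write $\bm x\le\bm y$ if $x_i\le y_i$ for all $i$.
\end{definition}
Note that $\bm x\le\bm y$ implies $\bm x^\rho\succeq^w\bm y^\rho$ for every $\rho>0$. The next lemma combines Theorems 3.A.4 and 3.A.8 of Marshall et al.\ (2011).
\begin{lemma}\label{schur}
Let $\Psi$ be symmetric and continuously differentiable on $(0,\infty)^n$. Then $\bm x\succeq^w\bm y$ implies $\Psi(\bm x)\le\Psi(\bm y)$ if and only if $0\le\partial\Psi/\partial z_1\le\partial\Psi/\partial z_2$ at every point $\bm z$ with $z_1\ge z_2$, and all partial derivatives are nonnegative.
\end{lemma}

\subsection{Elementary symmetric polynomials}
Let $o_j$ and $r_j$ be variables indexed by a finite set. Denote by $e_d$ the elementary symmetric polynomial of degree $d$ in the $o_j$. Here $e_0=1$, and $e_d=0$ if $d$ is negative or exceeds the number of variables. Superscripts list omitted indices. Put
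$$\psi_d=\sum_jr_je_d^j,\qquad \psi_d^l=\sum_{j\ne l}r_je_d^{jl},\qquad \Delta_{jl}=(e_{d-1}^{jl})^2-e_d^{jl}e_{d-2}^{jl}.$$
A sum marked $j\ne l$ runs over $j$ when $l$ is fixed, and over ordered pairs otherwise.

\begin{lemma}\label{poly}
\begin{itemize}
\item[(i)] For $a\ge b$, the polynomial $e_ae_b-e_{a+1}e_{b-1}$ has nonnegative coefficients and degree at most two in each variable. In particular, this is true of $\Delta_{jl}$.
\item[(ii)] For $j\ne l$,
\begin{align}
e_d^le_{d-1}^j-e_{d-1}^le_d^j&=(o_j-o_l)\Delta_{jl},\label{i1}\\
e_d^je_d^l-e_de_d^{jl}&=o_jo_l\Delta_{jl},\label{i2}\\
e_de_{d-1}^{jl}-e_d^je_{d-1}^l&=o_j\Delta_{jl},\label{i3}\\
e_{d-1}^le_{d-1}^{jl}-e_d^le_{d-2}^{jl}&=\Delta_{jl}.\label{i4}
\end{align}
Moreover,
\begin{equation}\label{i5}
e_d^le_{d-1}^l=\sum_{j\ne l}o_j\Delta_{jl}.
\end{equation}
\item[(iii)] We have $(\psi_{d-1}^l)^2-\psi_d^l\psi_{d-2}^l=\sum_{j\ne l}r_j^2\Delta_{jl}+\Gamma_l$. Here $\Gamma_l=\sum r_jr_m\Lambda_{jml}$, summed over unordered pairs $\{j,m\}$ not containing $l$. The polynomial $\Lambda_{jml}$ has nonnegative coefficients and does not involve $o_l$. Its degree is at most one in each of $o_j,o_m$, and at most two in each other variable.
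\end{itemize}
\end{lemma}
\begin{proof}
Part (i) is classical. A monomial with $\nu$ squared variables and $w=a+b-2\nu$ simple ones has coefficient $\binom{w}{a-\nu}-\binom{w}{a-\nu+1}$. This is nonnegative because $a-\nu\ge w/2$.

Identities (\ref{i1})--(\ref{i4}) follow on substituting
$$e_a^l=e_a^{jl}+o_je_{a-1}^{jl},\qquad e_a=e_a^{jl}+(o_j+o_l)e_{a-1}^{jl}+o_jo_le_{a-2}^{jl}.$$
For (\ref{i5}), multiply (\ref{i4}) by $o_j$, sum over $j$, and use $\sum_{j\ne l}o_je_{a-1}^{jl}=ae_a^l$.

For (iii), the coefficient of $r_j^2$ is $\Delta_{jl}$. With $E_a=e_a^{jml}$, the coefficient of $r_jr_m$ is
\begin{align*}
\Lambda_{jml}={}&2(E_{d-1}^2-E_dE_{d-2})+(o_j+o_m)(E_{d-1}E_{d-2}-E_dE_{d-3})\\
&+2o_jo_m(E_{d-2}^2-E_{d-1}E_{d-3}).
\end{align*}
Now apply (i).
\end{proof}

\section{Comparison results}
In this section $\bm X\sim\mathbb{ELS}(\lambda,\bm\theta,\alpha;F_b)$ and $\bm Y\sim\mathbb{ELS}(\lambda,\bm\delta,\alpha;F_b)$.

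\subsection{General baseline distributions}
The conditions are simplest on the logarithmic scale. For $s\in\mathbb R$, put
$$p(s)=[F_b(e^s)]^\alpha,\quad q=1-p,\quad f=p',\quad r=\frac fq,\quad g=\frac fp,\quad \eta=\frac{f'}f,\quad\kappa=-\eta'.$$
Thus $f$, $r$ and $g$ are the density, hazard rate and reversed hazard rate of $\log((X_i-\lambda)/\theta_i)$. We use the following two conditions.
\begin{itemize}
\item[(A1)] $\kappa\ge0$, and there is $\gamma>0$ such that $|\eta|\le\gamma$,
$$\zeta:=2r+\eta-\gamma\ge0\qquad\text{and}\qquad\tilde\zeta:=2g-\eta-\gamma\ge0 .$$
\item[(A2)] $|\kappa'|\le L\kappa$ for some constant $L\ge2\gamma$.
\end{itemize}
A bound of the type (A2) was used by Bach (2010) in the analysis of logistic regression.

When (A1) holds, we work with $S_i=\gamma\log(X_i-\lambda)$ and $t_i=\gamma\log\theta_i$, and replace $p(s)$ by $p(s/\gamma)$. This turns $\gamma$ into $1$ and $L$ into $L_0=L/\gamma\ge2$. The normalization is in force in Lemmas \ref{l1} and \ref{l2} and in all sufficiency proofs. A subscript $j$ on a function means evaluation at $x_j=s-t_j$. Let $h$ be the density of $S_{k:n}$, and set
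$$\Psi=\frac{\partial\log h}{\partial s},\qquad M_i=\frac{\partial\Psi}{\partial t_i}.$$
Then $X_{k:n}\le_{lr}Y_{k:n}$ means that, for every $s$, the value of $\Psi$ at $\bm\theta$ is at most its value at $\bm\delta$.

We record some consequences of (A1) with $\gamma=1$. The density $f$ is log-concave, so it vanishes at $\pm\infty$. The inequalities $\zeta,\tilde\zeta\ge0$ then force $\eta(-\infty)=1$ and $\eta(\infty)=-1$. Since $f(s)=\int_{-\infty}^sf\eta=-\int_s^\infty f\eta$ and $\eta$ decreases,
\begin{equation}\label{basic}
\eta\le g\le1,\qquad-\eta\le r\le1 .
\end{equation}
Therefore the functions
$$A=f-p\eta,\qquad B=f+q\eta,\qquad\epsilon=r+g-1=(\zeta+\tilde\zeta)/2$$
are nonnegative. With $o=p/q$, we have $r=go$ and
\begin{equation}\label{der}
o'=(1+\epsilon)o,\quad r'=r(r+\eta)=r(1+\zeta-r),\quad A'=p\kappa,\quad B'=-q\kappa .
\end{equation}

Fix a component $i$ and put $d=k-1$. Form the polynomials of Section 2.3 from the \emph{other} $n-1$ components, and let $Q=\prod_{j\ne i}q_j$. Exactly $d$ of these components lie below $s$ with probability $Qe_d>0$. Their $(k-1)$th and $k$th order statistics have densities $Q\psi_{d-1}$ and $Q\psi_d$; these are zero when the order statistic does not exist. Define
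$$u=\frac{\psi_{d-1}}{e_d},\qquad v=\frac{\psi_d}{e_d},\qquad W=uv'-vu',\qquad C=W+v'-v-uv+v^2 .$$
The inequality $W\ge0$ is the likelihood ratio ordering of consecutive order statistics, due to Bapat and Kochar (1994). We need an explicit formula for $W$ and, more importantly, one for $C$.

\begin{lemma}\label{l1}
Assume (A1). For every real $y$,
\begin{align}
e_d^2W={}&\sum_l(1+\epsilon_l)o_l\Big(\Gamma_l+\sum_{j\ne l}r_j^2\Delta_{jl}\Big)\nonumber\\
&+\sum_{j\ne l}r_jr_l\Delta_{jl}\big[(r_l+\eta_l)o_j+(g_l-\eta_l)o_l\big],\label{W}\\
e_d^2(C+yv)={}&\sum_l(\zeta_l+y)r_lT_l+R,\label{C}
\end{align}
where
\begin{align}
T_l={}&(e_d^l)^2+\sum_{j\ne l}\Delta_{jl}o_j\big[o_l(1-g_j)+r_j\big],\label{T}\\
R={}&e_d\sum_{j\ne l}r_jr_le_d^{jl}+\sum_l\epsilon_lo_l\Gamma_l\nonumber\\
&+\sum_{j\ne l}\Delta_{jl}o_jo_l\epsilon_l\big[2r_j(1-r_l)+\epsilon_j(r_j+r_l)\big].\label{R}
\end{align}
Every term of (\ref{W}), (\ref{T}) and (\ref{R}) is nonnegative.
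\end{lemma}
\begin{proof}
Write $[G,H]_x=G\,\partial_xH-H\,\partial_xG$, and first treat the $o_l$ and $r_l$ as independent variables. We have $\psi_a=r_le_a^l+\psi_a^l+o_l\psi_{a-1}^l$. Lemma \ref{poly} then gives
\begin{align*}
[\psi_{d-1},\psi_d]_{o_l}&=\Gamma_l+\sum_{j\ne l}r_j(r_j+r_l)\Delta_{jl}&&\text{by (iii) and (\ref{i4})},\\
[\psi_{d-1},\psi_d]_{r_l}&=\sum_{j\ne l}r_j(o_j-o_l)\Delta_{jl}&&\text{by (\ref{i1})},\\
[e_d,\psi_d]_{o_l}&=\sum_{j\ne l}(r_j-r_l)o_j\Delta_{jl}&&\text{by (\ref{i3}) and (\ref{i5})},\\
[e_d,\psi_d]_{r_l}&=e_de_d^l=(e_d^l)^2+\sum_{j\ne l}o_jo_l\Delta_{jl}&&\text{by (\ref{i5})}.
\end{align*}
Since $e_d^2W=[\psi_{d-1},\psi_d]_s$, the chain rule, (\ref{der}) and the first two lines give (\ref{W}).

Next put $\chi=e_d+\psi_{d-1}$ and $U_l=[\chi,\psi_d]_{o_l}$. Because $r_j=g_jo_j$, the second and fourth lines show that $[\chi,\psi_d]_{r_l}=T_l$. Euler's identity for homogeneous polynomials gives
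\begin{equation}\label{euler}
\sum_lo_lU_l=\psi_{d-1}\psi_d,\qquad\sum_lr_lT_l=e_d\psi_d=e_d^2v .
\end{equation}
By the second identity, it suffices to prove (\ref{C}) for $y=0$. From (\ref{der}) and (\ref{euler}),
$$e_d^2C=[\chi,\psi_d]_s-\chi\psi_d+\psi_d^2=\sum_l\zeta_lr_lT_l+\Big\{\psi_d^2-\sum_lr_l^2T_l+\sum_l\epsilon_lo_lU_l\Big\}.$$
By (\ref{i2}),
$$\psi_d^2=\sum_lr_l^2(e_d^l)^2+e_d\sum_{j\ne l}r_jr_le_d^{jl}+\sum_{j\ne l}r_jr_lo_jo_l\Delta_{jl}.$$
So the expression in braces equals the first two sums of (\ref{R}) plus $\sum_{j\ne l}\Delta_{jl}o_jo_lH_{jl}$, where
$$H_{jl}=r_jr_l-r_l^2-r_jr_lg_l+r_l^2g_j+\epsilon_l(r_jg_j+g_jr_l+r_j-r_l).$$
Substituting $g=1+\epsilon-r$ yields
$$H_{jl}=(r_l^2\epsilon_j-r_j^2\epsilon_l)+\epsilon_l\big[2r_j(1-r_l)+\epsilon_j(r_j+r_l)\big].$$
The first part is antisymmetric in $j,l$ and cancels in the sum. This proves (\ref{C}). The signs follow from (\ref{basic}) and Lemma \ref{poly}.
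\end{proof}

By the \emph{reflected sample} we mean $-S_1,\ldots,-S_n$, with $k$ replaced by $n+1-k$ and $s$ by $-s$. Reflection interchanges the members of each pair $(p,q)$, $(r,g)$, $(A,B)$, $(\zeta,\tilde\zeta)$ and $(u,v)$. It preserves $h$, (A1) and (A2).

\begin{lemma}\label{l2}
Assume (A1), and put $\omega_{il}=\zeta_l+1-\eta_i\ge0$. Then
\begin{equation}\label{M}
h^2M_i=\kappa_if_iQ^2e_d\big(f_ie_d+p_i\psi_{d-1}+q_i\psi_d\big)+P_i+\tilde P_i,
\end{equation}
where
\begin{equation}\label{P}
P_i=B_iQ^2\Big\{f_i\sum_l\omega_{il}r_lT_l+f_iR+(p_i-f_i)e_d^2W\Big\}
\end{equation}
and $\tilde P_i$ is the same expression for the reflected sample. In particular, $M_i\ge0$.
\end{lemma}
\begin{proof}
Let $N$ count the other components that lie below $s$. Then $P(S_{k:n}\le s)=P(N\ge k)+p_iQe_d$ and $(Qe_d)'=Qe_d(u-v)$. Dropping the subscript $i$ on the functions, we obtain
$$h=Qe_dD,\quad D=f+pu+qv,\qquad\frac{\partial h}{\partial t_i}=-(fQe_d)'.$$
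Hence
$$-\frac{\partial\log h}{\partial t_i}=\frac{f(\eta+u-v)}D=\eta+A\frac uD-B\frac vD .$$
Differentiating in $s$ and using (\ref{der}) gives
\begin{equation}\label{M0}
M_i=\frac{\kappa f}D+B\Big(\frac vD\Big)'-A\Big(\frac uD\Big)'.
\end{equation}
Since $D'=f(\eta+u-v)+pu'+qv'$,
$$D^2\Big(\frac vD\Big)'=f(v'-v\eta-uv+v^2)+pW=f\big[C+(1-\eta)v\big]+(p-f)W .$$
Now (\ref{C}) with $y=1-\eta$ shows that $h^2B(v/D)'=P_i$. The last term of (\ref{M0}) is the reflection of the middle one, so (\ref{M}) follows. All terms are nonnegative by Lemma \ref{l1} and (\ref{basic}).
\end{proof}

The converse statements use the following reduction to small samples.
\begin{lemma}\label{l3}
Consider either the relation $\bm\theta\le\bm\delta$ or, for a fixed $\rho>0$, the relation $\bm\theta^\rho\succeq^w\bm\delta^\rho$. Suppose that it implies $X_{k:n}\le_{lr}Y_{k:n}$ for one pair $(k,n)$ with $2\le k\le n-1$. Then it does so for the pairs $(1,1)$, $(1,2)$ and $(2,2)$.
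\end{lemma}
\begin{proof}
Both relations are preserved when the same coordinate is appended to the two vectors. Let this coordinate tend to $\infty$ or to $0$, and pass to the limit in (\ref{int}). The implication then passes from $(k,n)$ to $(k,n-1)$ if $k<n$, and to $(k-1,n-1)$ if $k>1$. Repeat these steps.
\end{proof}

Our first theorem identifies the baselines for which improving any one component improves every $k$-out-of-$n$ system in the likelihood ratio order. It also shows that the second-largest order statistic, for any one $n\ge3$, decides the matter.

\begin{theorem}\label{t1}
The following statements are equivalent.
\begin{itemize}
\item[(i)] For all $1\le k\le n$, $\ \bm\theta\le\bm\delta\Rightarrow X_{k:n}\le_{lr}Y_{k:n}$.
\item[(ii)] This implication holds for one pair $(k,n)$ with $2\le k\le n-1$.
\item[(iii)] Condition (A1) holds.
\end{itemize}
\end{theorem}
\begin{proof}
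Lemma \ref{l2} shows that (iii) implies (i), and (i) contains (ii). Assume (ii), and work on the unnormalized logarithmic scale. By Lemma \ref{l3}, the implication holds for $n=1$. This says that $\eta$ is decreasing, so $\kappa\ge0$.

For the pair $(1,2)$, take $\delta_2=\theta_2$ and let $\delta_1\to\infty$. We get $X_{1:2}\le_{lr}X_2$ for all $\theta_1,\theta_2$. So the density ratio $q_1+f_1/r_2$ is decreasing, that is, $\eta_1\le2r_2+\eta_2$. For the pair $(2,2)$, letting $\theta_1\to0$ gives $Y_2\le_{lr}Y_{2:2}$ in the same way. So $p_1+f_1/g_2$ is increasing, that is, $-\eta_1\le2g_2-\eta_2$.

The arguments $x_1$ and $x_2$ are arbitrary. Thus $\gamma_-=\eta(-\infty)$ and $\gamma_+=-\eta(\infty)$ are finite, and
$$\gamma_-\le2r+\eta,\qquad\gamma_+\le2g-\eta$$
everywhere. Since $r(s)=-\int_s^\infty f\eta\big/\int_s^\infty f$, we have $r(\infty)=\gamma_+$. The first inequality therefore gives $\gamma_-\le\gamma_+$. Similarly, $g(-\infty)=\gamma_-$, and the second gives $\gamma_+\le\gamma_-$. The common value $\gamma$ is positive because $f$ is not constant. This is (A1).
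\end{proof}

\begin{remark}\rm
Condition (A1) is therefore necessary for (\ref{goal}), even if only the second-largest order statistic of a sample of one size $n\ge3$ is considered. It forces the two tails of $f$ to have the same exponential rate. For instance, the Fr\'echet baseline $F_b(w)=e^{-1/w}$ satisfies the hypothesis of Theorem 3.1 of Das and Kayal (2021), but fails (A1) for every $\alpha$.
\end{remark}

We now pass from the componentwise order to weak supermajorization. This is the main result.

\begin{theorem}\label{t2}
Let (A1) and (A2) hold, and let $\rho\ge2L+4\gamma$. Then, for all $1\le k\le n$,
$$\bm\theta^\rho\succeq^w\bm\delta^\rho\ \Longrightarrow\ X_{k:n}\le_{lr}Y_{k:n}.$$
In particular, if $2L+4\gamma\le1$, then $\bm\theta\succeq^w\bm\delta\Rightarrow X_{k:n}\le_{lr}Y_{k:n}$ for all $1\le k\le n$.
\end{theorem}
\begin{proof}
The case $n=1$ is covered by Theorem \ref{t1}, so let $n\ge2$. We claim that
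\begin{equation}\label{har}
M_1\le e^{(2L_0+4)\tau}M_2,\qquad\tau=|t_1-t_2| .
\end{equation}
Granting this, put $z_i=\theta_i^\rho$. Then $\partial\Psi/\partial z_i=\gamma M_i/(\rho z_i)\ge0$. For $z_1\ge z_2$, (\ref{har}) gives $M_1\le(z_1/z_2)^{(2L+4\gamma)/\rho}M_2\le(z_1/z_2)M_2$. The theorem then follows from Lemma \ref{schur}.

Interchanging $x_1$ and $x_2$ turns $h^2M_1$ into $h^2M_2$. Expand (\ref{M}), with $i=1$, into nonnegative terms using (\ref{W})--(\ref{R}) and Lemma \ref{poly}. It suffices to show that each term is at most $e^{(2L_0+4)\tau}$ times its interchanged version, whichever of $x_1,x_2$ is larger. By reflection, the terms of $\tilde P_1$ need no separate treatment.

\emph{Growth bounds.} Let $\mathcal K_c$ be the class of nonnegative functions with $\varphi(x)\le e^{c|x-y|}\varphi(y)$ for all $x,y$. For differentiable $\varphi$, this means $|\varphi'|\le c\varphi$. The class is closed under sums, and the indices add under products. The product of an increasing and a decreasing member of $\mathcal K_c$ is again in $\mathcal K_c$. If $\varphi\in\mathcal K_c$, so is $x\mapsto\int_0^\infty\varphi(x\pm y)\,dy$ when finite.

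We have $p,q,f\in\mathcal K_1$ and $\kappa\in\mathcal K_{L_0}$. Also
$$1-\eta=\int_{-\infty}^x\kappa,\qquad A=\int_{-\infty}^xp\kappa,\qquad p-f=\int_{-\infty}^xf(1-\eta).$$
So these three functions are increasing, with $1-\eta\in\mathcal K_{L_0}$ and $A,\,p-f\in\mathcal K_{L_0+1}$. By reflection, $B$ and $q-f$ are decreasing members of $\mathcal K_{L_0+1}$. By (\ref{basic}) and (\ref{der}), $r$ is an increasing member of $\mathcal K_2$. Finally, $\epsilon'=(r+g)(\zeta-\tilde\zeta)/2$, so $|\epsilon'|\le(r+g)\epsilon$. This gives
\begin{equation}\label{eps}
\epsilon\in\mathcal K_2,\qquad-\epsilon p\le(\epsilon p)'\le3\epsilon p .
\end{equation}

\emph{Terms without $\omega_{12}$.} With $x_3,\ldots,x_n$ fixed, such a term is a nonnegative constant times a function of $x_1$ times a function of $x_2$. The function of $x_1$ is one of
$$\kappa f^2,\quad\kappa fp,\quad\kappa fq,\quad Bf,\quad B(p-f),\quad Bf(\zeta_l+1-\eta)\ \ (l\ge3).$$
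All of these are in $\mathcal K_{L_0+2}$. For the last two we use that $B$ decreases while $p-f$ and $1-\eta$ increase.

The function of $x_2$ includes the factor $q_2^2$ from $Q^2$. Since $qo=p$ and $qr=f$, it is either a product of two factors from $\{p,q,f\}$, or one of
$$f,\ fA,\ fB\ \text{ from (\ref{W})};\qquad q(p-f)\ \text{ from (\ref{T})};$$
$$\epsilon pq,\ \epsilon pf,\ \epsilon p(q-f)\ \text{ from (\ref{R})}.$$
These too are in $\mathcal K_{L_0+2}$, because $L_0\ge2$. For the last one, (\ref{eps}) shows that its derivative lies between $-(L_0+2)$ and $3$ times its value. So the interchange changes the term by a factor of at most $e^{2(L_0+2)\tau}$.

\emph{Terms with $\omega_{12}$.} The polynomial $T_2$ is affine in $o_2$. Hence such a term is a nonnegative constant times $f_1f_2B_1\omega_{12}\varphi_2$, where $\varphi$ is $p$ or $q$. Its interchanged version has $B_2\omega_{21}\varphi_1$ in place of $B_1\omega_{12}\varphi_2$. Note that $\varphi_2\le e^\tau\varphi_1$ and $\zeta+1-\eta=2r$.

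If $x_1\le x_2$, then $\eta_1\ge\eta_2$, and so
$$\omega_{12}\le2r_2\le2e^{2\tau}r_1\le e^{2\tau}\omega_{21}.$$
With $B_1\le e^{(L_0+1)\tau}B_2$, the total factor is at most $e^{(L_0+4)\tau}$.

If $x_1\ge x_2$, then $B_1\le B_2$ and $r_2\le r_1$. Since $1-\eta\in\mathcal K_{L_0}$ and $\zeta\ge0$,
$$\omega_{12}\le2e^{L_0\tau}r_2\le2e^{L_0\tau}r_1\le e^{2L_0\tau}\omega_{21}.$$
The total factor is at most $e^{(2L_0+1)\tau}$. This proves (\ref{har}).
\end{proof}

Taking $\bm\delta$ constant gives a bound by a system with identical components.
\begin{corollary}
Under the assumptions of Theorem \ref{t2}, let $\bm\delta=(\delta,\ldots,\delta)$ with $n\delta^\rho\ge\sum_i\theta_i^\rho$. Then $X_{k:n}\le_{lr}Y_{k:n}$ for $k=1,\ldots,n$.
\end{corollary}

The following example shows that the conditions are met by familiar distributions.
\begin{example}\rm
Let $\alpha=1$, and let $F_b$ be the generalized beta distribution of the second kind, with density proportional to $w^{ac-1}(1+w^c)^{-a-b}$ for $a,b,c>0$. With $y=e^{cs}/(1+e^{cs})$,
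$$\eta=c[a(1-y)-by],\qquad\kappa=c^2(a+b)y(1-y),\qquad\kappa'/\kappa=c(1-2y).$$
The limits of $\eta$ show that (A1) requires $a=b$ and $\gamma=ac$. Then $\zeta=2(r-acy)$, which has the sign of
$$\int_y^1(y^{a-1}-t^{a-1})(1-t)^{a-1}\,dt,$$
and $\tilde\zeta(s)=\zeta(-s)$. Thus (A1) holds exactly when $a=b\le1$. In that case (A2) holds with $L=c\max(1,2a)$, and Theorem \ref{t2} applies with $\rho=c\max(2+4a,8a)$. In particular, (\ref{goal}) holds if
$$a=b\le1\qquad\text{and}\qquad c\le1/\max(2+4a,8a).$$
The half-Cauchy baseline is the case $a=b=1/2$, $c=2$, for which $\rho=8$ works.

For $a=b<1$, all inequalities in (A1) are strict. They survive every sufficiently $C^4$-small perturbation of $p$ supported in a fixed compact interval, and so does (A2) with a slightly larger $L$. Hence the baselines satisfying (\ref{goal}) form an infinite-dimensional class.
\end{example}

\subsection{Log-logistic baseline distributions}
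For $F_b(w)=w^c/(1+w^c)$ and $\alpha=1$, Theorem \ref{t2} requires $\rho\ge8c$. A direct computation gives the best constant.

\begin{theorem}\label{t3}
Let $F_b(w)=w^c/(1+w^c)$, and let $c,\rho>0$. If $\alpha=1$ and $\rho\ge2c$, then
$$\bm\theta^\rho\succeq^w\bm\delta^\rho\ \Longrightarrow\ X_{k:n}\le_{lr}Y_{k:n}$$
for all $1\le k\le n$. Conversely, if this implication holds for one pair $(k,n)$ with $2\le k\le n-1$, then $\alpha=1$ and $\rho\ge2c$. In particular, (\ref{goal}) holds for all $n$ if and only if $\alpha=1$ and $c\le1/2$.
\end{theorem}
\begin{proof}
Let $\alpha=1$, so that $\gamma=c$. After normalization, $f=pq$ and $o(x)=e^x$. In this proof, sums and symmetric polynomials refer to all $n$ components. We have $h=\sum_iw_i$ and $\partial h/\partial t_i=-w_i'$, where
$$w_i=p_ie_{k-1}^i\prod_jq_j .$$
Put
$$\pi_i=\frac{w_i}h,\qquad\beta=k-\sum_jp_j,\qquad\sigma=\sum_jp_jq_j,\qquad\bar p=\sum_j\pi_jp_j .$$
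By homogeneity, $w_i'/w_i=\beta-p_i$. Hence $\pi_i'=\pi_i(\bar p-p_i)$, and
\begin{align}
M_i=-\big[\pi_i(\beta-p_i)\big]'&=\pi_i\big[\sigma+p_iq_i+(\beta-p_i)(p_i-\bar p)\big]\nonumber\\
&=\pi_i\big[q_iV_0+p_iV_1+2p_iq_i\big],\label{log}
\end{align}
where $V_0=\sigma-\beta\bar p$ and $V_1=\sigma-(1-\beta)(1-\bar p)$.

We check that $V_0\ge0$. For a set $J$ of $k$ indices, let $\Pi_J=\prod_{j\in J}p_j\prod_{j\notin J}q_j$. Then $w_i=q_i\sum_{J\ni i}\Pi_J$, and $\beta\le\sum_{j\in J}q_j$ for every $J$. Therefore
$$\beta\bar ph=\sum_J\Pi_J\,\beta\sum_{j\in J}p_jq_j\le\sigma\sum_J\Pi_J\sum_{j\in J}q_j=\sigma h .$$
Reflection sends $(\beta,\bar p)$ to $(1-\beta,1-\bar p)$, so $V_1\ge0$ as well.

Let $t_1\ge t_2$. Then $p_1\le p_2$ and $1\le q_1/q_2\le e^{t_1-t_2}$. Also
$$o_1e_{k-1}^1-o_2e_{k-1}^2=(o_1-o_2)e_{k-1}^{12}\le0 .$$
Since $p_i=q_io_i$, this gives $\pi_1/\pi_2\le q_1/q_2$. The bracket in (\ref{log}) for $i=1$ is, term by term, at most $q_1/q_2$ times the bracket for $i=2$. Thus
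$$M_1\le e^{2(t_1-t_2)}M_2=(\theta_1/\theta_2)^{2c}M_2 .$$
Sufficiency follows from Lemma \ref{schur}, as in Theorem \ref{t2}.

For the converse, Theorem \ref{t1} shows that (A1) holds. Before normalization, $\eta(-\infty)=\alpha c$ and $\eta(\infty)=-c$, so $\alpha=1$. By Lemma \ref{l3}, the implication holds for $k=n=2$. In that case $\beta=q_1+q_2$, $\pi_i=q_i/\beta$, $V_0=0$ and $V_1=2q_1q_2/\beta$. So (\ref{log}) becomes
$$M_1=\frac{2p_1q_1^2(q_1+2q_2)}{(q_1+q_2)^2},\qquad M_2=\frac{2p_2q_2^2(q_2+2q_1)}{(q_1+q_2)^2}.$$
Fix $s$ and $\theta_1$, and let $\theta_2\to0$. Then $M_1\to2p_1q_1>0$, while $M_2=O(\theta_2^{2c})$. Lemma \ref{schur} requires $M_1/\theta_1^\rho\le M_2/\theta_2^\rho$, which forces $\rho\ge2c$.
\end{proof}

The next counterexample shows how the order fails when $c=\rho=1$.
\begin{counterexample}\rm
Let $F_b(w)=w/(1+w)$, $\alpha=1$, $\bm\theta=(1,3)$ and $\bm\delta=(2,2)$. At time $\lambda+x$, the ratio of the densities of $Y_{2:2}$ and $X_{2:2}$ is
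$$\frac{2(x+1)^2(x+3)^2}{(2x+3)(x+2)^3}.$$
It equals $128/125$ at $x=3$ and tends to $1$ as $x\to\infty$, so it is not increasing. By the limit argument of Lemma \ref{l3}, $X_{2:3}\le_{lr}Y_{2:3}$ fails for $\bm\theta=(1,3,m)$ and $\bm\delta=(2,2,m)$ with $m$ large. Theorems 3.1 and 3.4 of Das and Kayal (2021) both apply to these samples.
\end{counterexample}

\begin{remark}\rm
Up to scale, $w/(1+w)$ is the only baseline with a positive density on $(0,\infty)$ that is covered by Theorems 3.4 and 3.6 of Das and Kayal (2021). To see this, put $H(z)=1/F_b(1/z)-1$. Their conditions make $H$ concave and $zH'(z)$ convex. Both functions vanish at $0+$, since $0\le zH'\le H$. So $H'$ is both decreasing and increasing, and $H$ is linear. For this baseline, Theorem \ref{t3} gives the likelihood ratio order of all order statistics under $\bm\theta^2\succeq^w\bm\delta^2$, and no smaller power will do.
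\end{remark}

\begin{remark}\rm
Let $G$ be a distribution function with a continuous positive density on its interval of support. In the proportional odds model, the $i$th component has survival odds $\theta_i(1-G)/G$. The map $x\mapsto G(x)/(1-G(x))$ carries this model to the case $c=\alpha=1$ above. Hence $\bm\theta^2\succeq^w\bm\delta^2$ gives the likelihood ratio order of all order statistics, for every such $G$. Series and parallel systems in this model were studied by Kundu et al.\ (2020).
\end{remark}

\section{Conclusion}
We compared order statistics of two independent exponentiated location-scale samples, with common location and shape, in the likelihood ratio order. Condition (A1) characterizes the smooth baselines for which componentwise ordering of the scale parameters suffices. Together with (A2), it gives the order under weak supermajorization of the $\rho$th powers of the scale parameters, for every $\rho\ge2L+4\gamma$ and every $k$-out-of-$n$ system. For the log-logistic baseline with tail index $c$, the least admissible power is $2c$. We have not determined the least admissible power for other baselines, and we have not treated dependent components or unequal locations.

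\begin{thebibliography}{99}
\bibitem{AHO} Arab, I., Hadjikyriakou, M. and Oliveira, P. E. (2026). Stochastic ordering of dependent systems under transformation models and Archimedean copulas. arXiv:2604.26026.
\bibitem{Bach} Bach, F. (2010). Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 4, 384--414.
\bibitem{BK} Bapat, R. B. and Kochar, S. C. (1994). On likelihood-ratio ordering of order statistics. \emph{Linear Algebra and its Applications}, 199, 281--291.
\bibitem{BEP} Boland, P. J., El-Neweihi, E. and Proschan, F. (1994). Applications of the hazard rate ordering in reliability and order statistics. \emph{Journal of Applied Probability}, 31, 180--192.
\bibitem{DK} Das, S. and Kayal, S. (2021). Some new ordering results on stochastic comparisons of second largest order statistics from independent and interdependent heterogeneous distributions. arXiv:2104.08611.
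\bibitem{DDL} Ding, W., Da, G. and Li, X. (2014). Comparisons of series and parallel systems with heterogeneous components. \emph{Probability in the Engineering and Informational Sciences}, 28, 39--53.
\bibitem{DL} Ding, W. and Li, X. (2012). The optimal allocation of active redundancies to $k$-out-of-$n$ systems with respect to hazard rate ordering. \emph{Journal of Statistical Planning and Inference}, 142, 1878--1887.
\bibitem{DKR} Dykstra, R., Kochar, S. and Rojo, J. (1997). Stochastic comparisons of parallel systems of heterogeneous exponential components. \emph{Journal of Statistical Planning and Inference}, 65, 203--211.
\bibitem{KT} Kochar, S. C. and Torrado, N. (2015). On stochastic comparisons of largest order statistics in the scale model. \emph{Communications in Statistics -- Theory and Methods}, 44, 4132--4143.
\bibitem{KHN} Kundu, P., Hazra, N. K. and Nanda, A. K. (2020). Reliability study of series and parallel systems of heterogeneous component lifetimes following proportional odds model. \emph{Statistics}, 54, 375--401.
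\bibitem{LNS} Lillo, R. E., Nanda, A. K. and Shaked, M. (2001). Preservation of some likelihood ratio stochastic orders by order statistics. \emph{Statistics and Probability Letters}, 51, 111--119.
\bibitem{MOA} Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, New York.
\bibitem{PP} Pledger, G. and Proschan, F. (1971). Comparisons of order statistics and of spacings from heterogeneous distributions. In \emph{Optimizing Methods in Statistics} (J. S. Rustagi, ed.), 89--113. Academic Press, New York.
\bibitem{SS} Shaked, M. and Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer, New York.
\bibitem{Tor} Torrado, N. (2026). Comparing the reliability of coherent systems with heterogeneous, dependent and distribution-free components. arXiv:2610.06869.
\bibitem{Yu} Yu, Y. (2016). On stochastic comparisons of order statistics from heterogeneous exponential samples. arXiv:1607.06564.
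\bibitem{ZLB} Zhao, P., Li, X. and Balakrishnan, N. (2009). Likelihood ratio order of the second order statistic from independent heterogeneous exponential random variables. \emph{Journal of Multivariate Analysis}, 100, 952--962.
\end{thebibliography}
\end{document}
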